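# Instance-Wise Regret of Contextual Graph Bandits for Every Policy Class, Graph and Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret rates that one algorithm can guarantee on every instance of a stochastic contextual bandit with graph feedback, when constants may depend on the instance. The result covers every policy class, every observable feedback graph, and every margin exponent $\beta\in[0,\infty]$, where $\beta=\infty$ is a uniform gap. Four kinds of infinite trees force the exponents $\frac1{2+\beta}$, $\frac2{3+\beta}$, $\frac12$ and $1$. We prove that they are the only polynomial obstructions: an algorithm that does not know $\beta$ attains the largest exponent present. For finite $\beta$, we also characterize exactly when regret can be bounded and when it can be $O(\log T)$.

## 1 Introduction

Logarithmic regret in the sense of Lai and Robbins [17] is a guarantee about individual instances. The algorithm is fixed, and the constant in front of $\log T$ depends on the environment. With contexts and side observations, one would like to know when such a guarantee survives and what replaces it when it fails.

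Gong and Zhang [10] study this question for strongly observable graphs under a uniform gap. Their bound is a product of an expected independence number, a policy disagreement coefficient and the log-cardinality of the reward class. This gives a sufficient condition for fast rates, but not a necessary one. They leave weakly observable graphs open.

We classify the attainable rates. Our contributions are the following.

1. We give the optimal exponent for every policy class, observable graph and margin, with matching lower bounds (Theorem 3.1). The class may have infinite VC dimension and an unbounded disagreement coefficient.
2. When gaps may approach zero, we give necessary and sufficient conditions for bounded and for logarithmic regret (Theorem 3.2). We also identify a regime in which $\log T$ is impossible but every rate of larger order is attainable.
3. We obtain the corresponding minimax classification (Corollary 3.1), which can differ polynomially from the instance-wise one.

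To our knowledge, these classifications are new even for ordinary bandit feedback.

### 1.1 Related Work

Alon et al. [1] classify the worst-case regret of feedback graphs. Contextual worst-case bounds appear in [21] and, for partial monitoring, in [2]. Foster and Rakhlin [8] show that a gap alone does not give logarithmic regret for rich classes. Foster et al. [9] show that, with bandit feedback and a uniform gap, a bounded policy star number characterizes logarithmic regret uniformly over instances. The star number is due to Hanneke and Yang [14], whose active learning rates show a similar competition between stars and margins. One-sided dimensions for apple tasting appear in [5, 20].

Our formulation follows the universal learning theory of Bousquet et al. [4], from which we take infinite trees and pattern-avoidance games. Our trees adapt their Littlestone and VCL trees, the multiclass trees of [15], and the star trees of [11]. Our blind sequences adapt the eluder sequences of [13]. These works, and [12] on bandit classification, concern prediction error. Universal consistency of contextual bandits is studied in [3].

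The algorithm builds on policy elimination [6], designs for pairwise comparisons [18], implicit exploration [16], and one-inclusion prediction [7].

## 2 Problem Formulation

Let $\mathcal X$ be a Polish space and let $\mathcal A$ contain $K\ge2$ actions. An *instance* generates i.i.d. pairs $(x_t,y_t)$ with $x_t\sim\mu$, $y_t\in[0,1]^K$ and $\mathbb E[y_t(a)\mid x_t]=f^*(x_t,a)$. Rewards within a round may be dependent. The learner sees $x_t$, plays $a_t$, and observes $y_t(b)$ for every edge $(a_t,b)$ of a directed graph $G_t$.

The graphs are i.i.d. with a known law and are independent of the contexts and rewards. Write
$$P_{ab}=\mathbb P((a,b)\in G_t),\qquad \mathcal N(a)=\{b:P_{ab}>0\},\qquad \sigma=\min\{P_{ab}:P_{ab}>0\}.$$
We assume *observability*: every action belongs to some $\mathcal N(a)$. Our algorithms do not see $G_t$ before acting. The lower bounds hold even if the learner does.

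Let $\pi^*(x)$ be a best action, and let $\Delta(x)$ be the difference between the two largest means at $x$. Define
$$\mathrm{err}(\pi)=\mu(\pi\ne\pi^*),\qquad \mathrm{reg}(\pi)=\mathbb E[f^*(x,\pi^*(x))-f^*(x,\pi(x))].$$
Let $Reg(T)$ be the expected cumulative regret against $\pi^*$.

The learner knows a policy class $\Pi$. As in [4], we assume $\Pi=\{\pi_\vartheta\}$ for a Polish parameter space and a Borel map $(\vartheta,x)\mapsto\pi_\vartheta(x)$.

**Assumption 2.1 (realizability).** We have $\Delta(x)>0$ almost surely and $\inf_{\pi\in\Pi}\mathrm{err}(\pi)=0$.

Nothing else is assumed about $f^*$. Our upper bounds therefore apply to every reward class that induces $\Pi$.

**Assumption 2.2 (margin $\beta$).** For $\beta<\infty$, there is $M$ with $\mu(\Delta(x)\le t)\le Mt^\beta$ for all $t>0$. For $\beta=\infty$, there is $M$ with $\Delta(x)\ge1/M$ almost surely.

The case $\beta=0$ imposes nothing.

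**Definition 2.1.** A positive rate $\phi$ is *attainable at margin $\beta$* if one algorithm has $Reg(T)=O(\phi(T))$ on every instance satisfying both assumptions. The constant may depend on the instance.

**Definition 2.2.** A pair $(a,b)$ of distinct actions is *blind* if $\{a,b\}\not\subseteq\mathcal N(a)$. It is *weak* if $\{a,b\}\not\subseteq\mathcal N(a)\cup\mathcal N(b)$.

Playing $a$ does not suffice to compare a blind pair. Playing both actions does not suffice for a weak pair. A fixed graph is strongly observable exactly when it has no weak pair.

**Definition 2.3.** Fix distinct actions $(a,b)$. At depth $k\ge1$, consider three families of patterns.

- **Fork:** the labels $a$ and $b$ on one context.
- **Star:** on $k$ contexts, the vector $(a,\dots,a)$ and the $k$ vectors obtained by changing one entry to $b$.
- **Cube:** on $k$ contexts, all of $\{a,b\}^k$.

A *fork, star or cube tree* is an infinite rooted tree in which each node carries a tuple of contexts and has one child for each pattern at its depth. The labels assigned along every finite path must be realized by some policy in $\Pi$. The tree is *blind* or *weak* if its pair is.

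A star or cube tree yields a fork tree by keeping the first context at each node.

**Definition 2.4.** A *blind sequence* is an infinite sequence $(x_i,a_i)$ such that, for each $i$, some $\pi_i\in\Pi$ has $\pi_i(x_j)=a_j$ for all $j<i$, while $(a_i,\pi_i(x_i))$ is blind.

## 3 Algorithm Design and Regret Analysis

### 3.1 Algorithm design

We work in doubling epochs. An epoch of length $n$ builds a finite policy set $V$ and runs the following procedure, with $\Lambda=\log^3n$.

**Algorithm 1 (pairwise elimination).** For $R=1,2,4,\dots$, perform one *run*. Start with $V'=V$, scores $Y(\pi)=0$ and loads $U(\pi,\pi')=0$. In each round:

1. Let $Q\propto e^{U/2}$ on $V'\times V'$. Observe $x$ and set $p(a)=Q(\pi(x)=a)$.
2. For $u\in[0,\frac12]$, define $p_u=(1-u)p+u/K$, $\ q_u(b)=\sum_ap_u(a)P_{ab}$, and
$$v_u(\pi,\pi')=\mathbf 1\{\pi(x)\ne\pi'(x)\}\sum_{b\in\{\pi(x),\pi'(x)\}}\frac1{1+Rq_u(b)}.$$
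3. Choose $u$ to minimize the *cost* $c=u+\mathbb E_Qv_u$. Draw the action from $p_u$.
4. Set $\hat y(b)=y(b)\mathbf 1\{b\text{ observed}\}/(q_u(b)+1/R)$. Add $\hat y(\pi(x))$ to $Y(\pi)$, and add $v_u$ to $U$.
5. Delete every $\pi$ with $Y(\pi)<\max_{V'}Y-15\Lambda R$.

End the run when its total cost exceeds $\Lambda R$.

**Adapting to the graph.** The weights favor poorly observed comparisons. Uniform exploration is used only when it reduces their uncertainty enough to justify its cost.

**Adapting to gaps.** The cost is observable, so doubling $R$ finds the right scale without knowing $\beta$.

**Adapting to the class.** Each missing tree gives a rule that eventually names patterns which $\pi^*$ avoids. Appendices A.3 and A.4 use these rules to construct $V$ without observing the labels $\pi^*(x)$.

### 3.2 Regret analysis

**Lemma 3.1.** Let $n$ be large. Suppose that $\log|V|\le\log^2n$ and that some $\bar\pi\in V$ has $\mathrm{err}(\bar\pi)\le\Lambda/n$. Give each policy an exceptional set of mass at most $8\Lambda/n$, and call it *regular* elsewhere. Consider two conditions.

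- **(W)** The actions of two policies that are regular at $x$ never form a weak pair there.
- **(S)** There is $\Theta\ge1$ with $\mu(B(r))\le\Theta r$ for all $r\ge1/n$. Here $B(r)$ is the set of $x$ at which some $\pi\in V$ with $\mathrm{err}(\pi)\le r$ is regular and $(\pi^*(x),\pi(x))$ is blind.

Then Algorithm 1 has expected regret at most $C\Theta n^\rho\log^6n$, where $\rho$ is the largest of
$$\tfrac1{2+\beta},\qquad \tfrac2{3+\beta}\ \text{ unless (W) is assumed},\qquad \tfrac12\ \text{ unless (S) is assumed}.$$
Without (S), take $\Theta=1$. The constant $C$ depends only on $K,\sigma,\beta,M$.

**Theorem 3.1.** Let $\rho(\beta)$ be the largest exponent below whose tree exists, or $0$ if there is none.

| Tree | Exponent |
|---|---|
| fork | $1/(2+\beta)$ |
| weak fork | $2/(3+\beta)$ |
| blind star | $1/2$ |
| cube | $1$ |

One algorithm, depending only on $\Pi$ and the graph law, attains $T^{\rho(\beta)}\log^{18}T$ for all $\beta\in[0,\infty]$ simultaneously. If $\rho(\beta)>0$, no rate $\phi$ with $\liminf\phi(T)/T^{\rho(\beta)}=0$ is attainable at margin $\beta$.

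In particular, under a uniform gap, polylogarithmic regret is attainable exactly when there is neither a blind star tree nor a cube tree. This includes weakly observable graphs.

For finite $\beta$, a fork tree forces polynomial regret. The next theorem resolves the remaining case.

**Theorem 3.2.** Suppose that $\beta<\infty$ and there is no fork tree.

1. Every $\phi$ with $\phi(T)/\log T\to\infty$ is attainable.
2. The rate $\log T$ is attainable if and only if there is no blind sequence.
3. If $(\pi(x),\pi'(x))$ is never blind for $\pi,\pi'\in\Pi$, bounded regret is attainable. Otherwise, no rate $o(\log T)$ is attainable.

**Minimax optimality.** For guarantees that are uniform over instances, finite patterns replace trees.

**Corollary 3.1.** Suppose that $|\Pi|\ge2$ and all policies agree at some context. Fix $\beta<\infty$ and $M\ge4^\beta$. The minimax regret over instances with these margin parameters is $T^\rho$ up to logarithmic factors. Here $\rho$ is read from the same table, but a row counts when, for some pair of the stated kind and every depth, $\Pi$ realizes the whole pattern family on some tuple.

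## 4 Examples

Identify sets with policies using actions $0$ and $1$. In the *paid-label* graph, a third action reveals all rewards and the other two reveal nothing. For finite $\beta$, the rates are as follows, with logarithmic factors omitted from powers of $T$.

| Class | Full information | Bandit | Paid label |
|---|---|---|---|
| Finite, at least two policies | $1$ | $\log T$ | $\log T$ |
| Singletons in $\mathbb N$ | $1$ | just above $\log T$ | just above $\log T$ |
| Intervals | $T^{1/(2+\beta)}$ | $T^{1/(2+\beta)}$ | $T^{2/(3+\beta)}$ |
| Half-planes | $T^{1/(2+\beta)}$ | $\sqrt T$ | $\sqrt T+T^{2/(3+\beta)}$ |
| Convex polygons | $T$ | $T$ | $T$ |

**Singletons.** One positive label determines the policy, so there is no fork tree. The all-zero labeling of $\mathbb N$ is a blind sequence in the last two columns.

**Intervals.** Bisection gives a fork tree. After one positive label, stars have at most two points, so there is no star tree. Under a uniform gap, regret is therefore polylogarithmic on every instance. By comparison, the disagreement coefficient at the empty interval is $1/\epsilon$ for uniform contexts, so the bound of [10] has order $\sqrt T$ there.

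**Half-planes.** Every nonempty open set of half-planes realizes arbitrarily large stars on a sufficiently flat convex arc. Each pattern is again realized by an open set, so iteration gives a star tree. Finite VC dimension excludes cube trees here and for intervals.

**Convex polygons.** Distinct points on a circle give a cube tree.

## 5 Conclusion

The graph affects the instance-wise rate only through its blind and weak pairs. Four kinds of trees determine the exponent, and blind sequences determine the logarithmic boundary.

The classification concerns dependence on $T$. Its constants are not explicit, its logarithmic powers are not optimized, and we do not claim computational efficiency. The lower bounds range over all reward functions compatible with $\Pi$, so a particular reward class can be easier. We also leave open the finer instance-wise structure of the polylogarithmic regime at $\beta=\infty$.

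## References

1. N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: Beyond bandits. COLT 2015.
2. K. Balagopalan, H. Qin, K.-S. Jun, C. Zhang. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804.
3. M. Blanchard, S. Hanneke, P. Jaillet. Contextual bandits and optimistically universal learning. arXiv:2301.00241.
4. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.
5. T. Devale, R. Phillips, A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677.
6. M. Dudík et al. Efficient optimal learning for contextual bandits. UAI 2011.
7. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. Information and Computation, 1994.
8. D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML 2020.
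9. D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. arXiv:2010.03104.
10. X. Gong, J. Zhang. Stochastic graph bandit learning with side-observations. arXiv:2308.15107.
11. S. Hanneke, A. Karbasi, S. Moran, G. Velegkas. Universal rates for active learning. NeurIPS 2024.
12. S. Hanneke, A. Shaeiri, Q. Zhang. Universal rates for multiclass learning with bandit feedback. COLT 2025.
13. S. Hanneke, M. Xu. Universal rates of empirical risk minimization. NeurIPS 2024.
14. S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
15. A. Kalavasis, G. Velegkas, A. Karbasi. Multiclass learnability beyond the PAC framework. NeurIPS 2022.
16. T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS 2014.
17. T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
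18. Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357.
19. B. K. Natarajan. On learning sets and functions. Machine Learning, 1989.
20. V. Raman, U. Subedi, A. Raman, A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. arXiv:2310.19064.
21. M. Zhang et al. Practical contextual bandits with feedback graphs. arXiv:2302.08631.

## A Proofs

### A.1 Notations

Constants $C$ may change between lines. We use the following standard exponential supermartingale bounds. Each holds for all $t$ with probability at least $1-2e^{-\Lambda}$. For adapted $Z_s\in[0,1]$ with conditional means $\bar Z_s$,
$$\sum_{s\le t}Z_s\le2\sum_{s\le t}\bar Z_s+\Lambda,\qquad \sum_{s\le t}\bar Z_s\le2\sum_{s\le t}Z_s+2\Lambda.\tag{1}$$
For martingale differences with $|\xi_s|\le B$,
$$\Big|\sum_{s\le t}\xi_s\Big|\le\frac1B\sum_{s\le t}\mathbb E_{s-1}\xi_s^2+B\Lambda.\tag{2}$$

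For every $\delta>0$,
$$\mathrm{err}(\pi)\le\mu(\Delta\le\delta)+\mathrm{reg}(\pi)/\delta.\tag{3}$$
Put $\theta=\beta/(1+\beta)$, with $\theta=1$ when $\beta=\infty$. The margin assumption and (3) give $\mathrm{err}(\pi)\le C\,\mathrm{reg}(\pi)^\theta$.

By Assumption 2.1, the $\pi^*$-labels of any finite i.i.d. sample are almost surely realized by a member of $\Pi$.

### A.2 Proof of Lemma 3.1

Each cost is at most $2$, so there are $O(\log n)$ runs. We apply (1) and (2) from the start of each run, for every pair of policies. All these applications hold together with probability at least $1-1/n$. Below, time is counted within a run.

**Step 1: loads.** Since $e^z\le1+2z$ on $[0,1]$, a round multiplies $\sum_{V'\times V'}e^{U/2}$ by at most $1+c$. Deletions decrease this sum. Hence, when step 5 is reached, every pair in $V'$ satisfies
$$U\le4\log|V|+2(\Lambda R+2)\le3\Lambda R.$$

**Step 2: estimation.** Fix a pair $(\pi,\pi')$. Given the past and $x$, the difference $\hat y(\pi(x))-\hat y(\pi'(x))$ has absolute value at most $R$ and second moment at most $Rv_u$. Its mean is within $v_u$ of
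$$d(x)=f^*(x,\pi(x))-f^*(x,\pi'(x)).$$
Apply (2) with $B=2R$, first to this difference after centering and then to $d(x)-\mathbb Ed$. We obtain
$$|Y(\pi)-Y(\pi')-t\,\mathbb Ed|\le\tfrac32U+\frac{t\mu(\pi\ne\pi')}{2R}+4\Lambda R.$$
Because $v_u\ge\mathbf 1\{\pi(x)\ne\pi'(x)\}/R$, inequality (1) bounds the middle term by $U+\Lambda$. The total error is thus at most $14\Lambda R$.

Since $t\,\mathrm{reg}(\bar\pi)\le\Lambda$, the policy $\bar\pi$ is never deleted. Comparing with it shows that every survivor of round $t$ has $t\,\mathrm{reg}(\pi)\le30\Lambda R$. So all policies used in round $t$ satisfy
$$\mathrm{reg}(\pi)\le\epsilon_t:=\min\{1,60\Lambda R/t\},\qquad \mathrm{err}(\pi)\le r_t:=C\epsilon_t^\theta.$$
The exploration probabilities sum to at most $\Lambda R+2$. A run therefore contributes at most $C\Lambda R\log n$ to the regret.

**Step 3: cost at one context.** Put $\omega(x)=1-p(\pi^*(x))$. Let $\zeta(x)$ be the $Q$-probability that either policy is not regular at $x$. Then
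$$\mathbb E\omega\le r_t,\qquad \mathbb E[\omega\Delta]\le\epsilon_t,\qquad \mathbb E\zeta\le16\Lambda/n.$$

Let $m_a$ be the $Q$-probability that the first action is $a$ and that the two actions are distinct and not a weak pair. If $a\in\mathcal N(a)$, we use $p(a)\ge m_a$. Otherwise, each such second action observes $a$. As $Q$ is symmetric, both cases give $q_u(a)\ge\sigma m_a/2$. These pairs thus contribute at most
$$2\sum_a\frac{m_a}{1+Rq_u(a)}\le\frac{4K}{\sigma R}$$
to the cost, for every $u$.

Weak pairs have probability at most $2\omega$. Taking $u=\frac12\sqrt{\omega/R}$ and using $q_u\ge\sigma u/K$ gives
$$c\le2\zeta+C/R+C\sqrt{\omega/R}.\tag{4}$$
Under (W), weak pairs contribute at most $2\zeta$. We can then take $u=0$ and omit the last term.

Now suppose that $x\notin B(r_t)$ and $\omega(x)\le\frac12$. If two regular policies disagree at $x$, both their actions lie in $\mathcal N(\pi^*(x))$. Taking $u=0$ gives
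$$c\le2\zeta+C\omega/R.\tag{5}$$

**Step 4: expected cost.** Let $\bar c_t$ be the mean cost given the past. Under (S), the set $B(r_t)\cup\{\omega>\frac12\}$ has mass at most $3\Theta r_t$. Use (4) and Cauchy–Schwarz on this set, and (5) outside it. This gives
$$\bar c_t\le C\Big(\frac\Lambda n+\frac{\Theta r_t}R+r_t\sqrt{\frac\Theta R}\Big).\tag{6}$$

Without (S), first let $\beta<\infty$ and put $\delta=\epsilon_t^{1/(1+\beta)}$. Summing over dyadic ranges of $\Delta$ yields
$$\mathbb E[\mathbf 1\{\Delta>\delta\}/\Delta]\le C(1+\delta^{\beta-1})\log n.$$
By Cauchy–Schwarz,
$$\mathbb E\sqrt\omega\le M\delta^\beta+\sqrt{\epsilon_t\,\mathbb E[\mathbf 1\{\Delta>\delta\}/\Delta]}\le C(r_t+\sqrt{\epsilon_t})\sqrt{\log n}.$$
For $\beta\ne1$ the dyadic sum is geometric, so its logarithm can be dropped. For $\beta=1$ we have $r_t=C\sqrt{\epsilon_t}$. Thus $\mathbb E\sqrt\omega\le C(r_t+\sqrt{\epsilon_t\log n})$ in either case. This also holds for $\beta=\infty$, since $\mathbb E\sqrt\omega\le\sqrt{r_t}$. Now (4) gives
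$$\bar c_t\le C\Big(\frac\Lambda n+\frac1R+\frac{r_t+\sqrt{\epsilon_t\log n}}{\sqrt R}\Big).\tag{7}$$
Under (W), the last term of (6) or (7) is absent.

**Step 5: the last run.** We have $\sum_tr_t\le C\Lambda R^\theta n^{1-\theta}\log n$. Put $\rho_1=1/(2+\beta)$ and $\rho_2=2/(3+\beta)$, so that
$$1-\theta=\rho_1(2-\theta)=\rho_2(\tfrac32-\theta).$$
By (6) or (7), respectively, $\sum_t\bar c_t/(\Lambda R)$ is at most $C\log n$ times
$$\frac1R+\Theta\Big(\frac{n^{\rho_1}}R\Big)^{2-\theta}+\Big[\sqrt\Theta\Big(\frac{n^{\rho_2}}R\Big)^{3/2-\theta}\Big]
\quad\text{or}\quad
\frac1R+\frac n{R^2}+\Big[\Big(\frac{n^{\rho_2}}R\Big)^{3/2-\theta}+\frac{\sqrt n}R\Big].$$
The bracketed terms are absent under (W).

Once $R\ge C'\Theta n^\rho\log^2n$ for a large enough $C'$, we get $\sum_t\bar c_t\le\Lambda R/4$. By (1), the realized cost is at most $\Lambda R/2+2\Lambda\le\Lambda R$, so this run never restarts. Summing Step 2 over the runs proves the lemma. ∎

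### A.3 Filters, covers and lists

Fix a tree type and a pair. A *filter* of order $k$ is a map $g$ that names one pattern for each $k$-tuple of contexts. It is *true* if the $\pi^*$-labels differ from the named pattern for $\mu^k$-almost every tuple. A labeling of a finite sequence is *consistent* with $g$ if no ordered tuple of distinct positions carries its named pattern.

**Lemma A.1.** If the tree does not exist, there is a rule mapping labeled samples of length $m$ to filters of order at most $m+1$. Along an i.i.d. sequence labeled by $\pi^*$, these filters are almost surely eventually true.

*Proof.* We follow [4]. In round $k$ of a game, one player names a tuple and the other names a depth-$k$ pattern. The second player wins once no policy realizes all the named labels. A winning strategy for the first player is exactly an infinite tree.

The second player has finitely many moves per round, and its winning set is finitely decidable and coanalytic. Theorem B.1 of [4] states that in such a game, with Polish move spaces for the first player, either the first player has a winning strategy or the second has a universally measurable one.

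Use the second player's current response map as the filter. Read the sample in disjoint tuples, and advance the game whenever a tuple carries its named pattern. The true labels are realizable, so there are finitely many advances. A filter that is not true almost surely causes another advance. ∎

The labels are unknown, so we try them all. Take $\lceil\log_2n\rceil$ batches of $\lfloor\log_K\log n\rfloor$ contexts, and apply the rule to every labeling of every batch. The resulting *bank* has $O(\log^2n)$ filters of order $O(\log\log n)$. For $n$ beyond an instance-dependent threshold, each batch supplies a true filter with probability at least $\frac12$. The bank then contains one with probability at least $1-1/n$.

**Lemma A.2.** Suppose there is no cube tree. From at most $n/4$ contexts, one can construct a set $V$ such that, for all sufficiently large $n$, we have $\log|V|\le\log^2n$, and with probability at least $1-C/n$ some $\bar\pi\in V$ has $\mathrm{err}(\bar\pi)\le\Lambda/n$.

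*Proof.* Build a cube bank for each pair, and choose one filter from each bank. On any $m+1\le n$ positions, let $H$ be the set of labelings consistent with all the chosen filters. Its Natarajan dimension is $d=O(\log\log n)$: otherwise many shattered positions share one pair, and they realize a named pattern. Natarajan's bound $|H|\le((m+1)K^2)^d$ [19] gives $\log|H|=O(\log n\log\log n)$.

Every nonempty set $H'$ of labelings has a member for which at most $\log_2|H'|$ coordinates can be changed individually while staying in $H'$. To see this, restrict a nonconstant coordinate to its least frequent occurring value and use induction. Order $H$ by repeatedly removing such a member.

Given all labels but one, predict the missing label using the last member of $H$ that agrees with them, or arbitrarily if there is none. An error at position $i$ means that a later member differs from the target only at $i$. Each target in $H$ therefore causes errors at no more than $\log_2|H|$ positions.

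Take $\lceil\log_2n\rceil$ fresh blocks of length $m=\lfloor n/(8\lceil\log_2n\rceil)\rfloor$. For every choice of filters, block, consistent labeling of that block, and position $i\le m+1$, include in $V$ the policy that inserts $x$ at position $i$ and applies this predictor. The size bound follows.

Fix true filters and give a block its true labels. The error averaged over $i$ has expectation $O(\log^2n\log\log n/n)$. By Markov's inequality, each block independently supplies a suitable $\bar\pi$ with probability at least $\frac12$. ∎

A *list* assigns a set $L(x)\subseteq\mathcal A$ to each context. It is *true* if $\pi^*(x)\in L(x)$ almost surely.

Let $f$ be any $[0,1]$-valued reward function with best action $\pi^*(x)$ and gap at least $\Delta(x)$. A *probe* for $f$ is a fresh context together with a vector in $[0,K/\sigma]^K$ whose mean, given the past and the context, is $f(x,\cdot)$. A uniformly random action with importance weighting gives a probe for $f^*$.

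**Lemma A.3.** Suppose there is no cube tree, and let $\mathcal P$ be a set of pairs that have no fork tree. From $3mN$ probes, one can compute a list whose sets contain no pair in $\mathcal P$. For $m\ge m_0$, the list is true with probability at least $1-e^{-N/4}$. The threshold $m_0$ depends on the instance but not on $f$.

*Proof.* First use three groups of $m$ probes.

Each labeled prefix of the first group gives one fork filter for each pair in $\mathcal P$. Removing the actions they name gives a list with no such pair. Enumerate these lists by prefix length and keep the first $m$. If the context sequence is continued indefinitely, Lemma A.1 shows that the first true list almost surely has a finite index.

Build $V$ from the second group using Lemma A.2 with $n=m$. Use the third group to estimate each policy's value and its probability of leaving each list. By Azuma's inequality, all estimates are accurate to $m^{-1/3}$ with probability tending to one.

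Output the first list for which some policy has estimated value within $m^{-1/4}$ of the best and estimated leaving probability at most $m^{-1/4}$. If there is none, output the empty list.

With probability tending to one, the first true list passes, as witnessed by $\bar\pi$. A policy witnessing any pass has $f$-regret at most $2m^{-1/4}$. By (3), its error is at most
$$\mu(\Delta\le m^{-1/8})+2m^{-1/8}=o(1).$$
Hence $\pi^*$ leaves any passing list with probability $o(1)$. It leaves each of the finitely many earlier lists with positive probability, so these lists fail with probability tending to one. None of these estimates depends on $f$.

For $m\ge m_0$, the output is thus true with conditional probability at least $0.9$. Repeat $N$ times, and keep at each $x$ the actions that appear in more than half of the outputs. Two majorities intersect, so no pair in $\mathcal P$ remains. Hoeffding's inequality gives the failure bound. ∎

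### A.4 Upper bound in Theorem 3.1

With a cube tree the claim is trivial. Without a fork tree, use part 1 of Theorem 3.2 with $\phi=\log^2T$; its algorithm does not use $\beta$. In the remaining case, consider a large epoch of length $n$. All samples below are disjoint. Apart from the probes, they consist of contexts from earlier epochs.

**Construction.** Build $V$ by Lemma A.2. Call $\pi$ regular at $x$ if it meets each applicable requirement below.

- If there is no weak fork tree, require $\pi(x)\in L(x)$. Here $L$ comes from Lemma A.3 for the weak pairs, with $m=\lceil\log n\rceil$ and $N=\lceil4\log n\rceil$. This costs $O(\log^2n)$ rounds and ensures (W).
- If there is no blind star tree, build a star bank for each blind pair. Take $\lceil\log_2n\rceil$ blocks of length $m'=\lfloor n/(2\Lambda)\rfloor$. For every blind pair, require that $\pi$'s labeling of $(z,x)$ be consistent with some filter in that bank, for some block $z$.

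The policy $\bar\pi$ is correct on an entire block with probability at least $\frac12$. So with probability $1-O(1/n)$, it is regular at almost every context where it is correct.

On $n/4$ fresh contexts, discard the policies that fail to be regular more than $\Lambda$ times. By Chernoff's bound, with probability $1-O(1/n)$, $\bar\pi$ remains and all remaining exceptional sets have mass at most $8\Lambda/n$. Run Algorithm 1 on the remaining policies, or play arbitrarily if none remain.

**Condition (S).** Suppose there is no blind star tree. Fix a blind pair $(a,b)$, a filter $g$ of order $k$ in its bank, and $h\ge0$. In a sequence of $m'+1$ contexts, call position $i$ *loose* if its true label is $a$ and some $g$-consistent labeling has $b$ at $i$ and at most $h$ other errors.

There are at most $k(2h+1)$ loose positions. Indeed, choose a witness for each, and draw an edge $i\to j$ when the witness for $i$ errs at another loose position $j$. Out-degrees are at most $h$. If there were more than $k(2h+1)$ vertices, Turán's bound would give $k+1$ independent ones. On any $k$ of these positions, the $k+1$ witnesses realize every star pattern. This includes the pattern named by $g$, a contradiction.

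By exchangeability, the last position is loose with probability at most $k(2h+1)/(m'+1)$.

Take $h=2m'r+\Lambda$. Let $B'(r)$ be the set of $x$ that are loose in $(z,x)$ for some blind pair, filter and block. By (1), with probability $1-O(1/n)$, every policy errs at most $2m'\mathrm{err}(\pi)+\Lambda$ times on every block. On this event $B(r)\subseteq B'(r)$. For $r\ge1/n$, a union bound gives
$$\mathbb E\mu(B'(r))\le C\log^4n\,(r+\Lambda^2/n)\le Cr\log^{10}n.$$
Thus (S) holds with
$$\Theta=1+2\sum_{r=2^j/n\le2,\ j\ge0}\frac{\mu(B'(r))}r,\qquad \mathbb E\Theta\le C\log^{11}n.$$

Lemma 3.1 is linear in $\Theta$, so the epoch has expected regret $O(n^{\rho(\beta)}\log^{17}n)$. The finitely many small epochs contribute an instance-dependent constant. Summing over epochs proves the bound. ∎

### A.5 Upper bounds in Theorem 3.2

Apply Lemma A.3 to all pairs. Its lists have at most one action at each context, so a true list identifies $\pi^*$. On an empty set, play arbitrarily.

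**Part 1.** Choose nondecreasing integers $m_t\to\infty$ with $m_t\log t=O(\phi(t))$. Put $N_t=\lceil8\log(t+1)\rceil$. Explore uniformly whenever fewer than $3m_tN_t$ probes have been collected. Otherwise, play the output of Lemma A.3. For large $t$, it is wrong with probability at most $t^{-2}$. The regret is $O(m_TN_T)=O(\phi(T))$.

**Free probes.** Let $A$ be a true list. Call $a$ *safe* at $x$ if no $b\in A(x)$ makes $(a,b)$ blind. Set
$$f(x,b)=\mathbf 1\{b\in A(x)\}\cdot\begin{cases}1,&|A(x)|=1,\\ f^*(x,b),&\text{otherwise.}\end{cases}$$
This function has best action $\pi^*(x)$ and gap at least $\Delta(x)$. When $|A(x)|\ge2$, a safe action $a$ has $A(x)\subseteq\mathcal N(a)$. Hence either a safe action or a uniformly random action gives a probe for $f$.

**Part 3.** Take $A(x)=\{\pi(x):\pi\in\Pi\}$. By hypothesis, every action in $A(x)$ is safe. At time $t$, apply Lemma A.3 to the past rounds with $m=N=\lfloor\sqrt{(t-1)/3}\rfloor$. Play its output if that lies in $A(x_t)$, and any member of $A(x_t)$ otherwise. The failure probabilities are summable.

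**Part 2.** Call a correctly labeled sample a *certificate* if, for almost every $x$, no $\pi\in\Pi$ that agrees with the sample makes $(\pi^*(x),\pi(x))$ blind.

Scan an i.i.d. sequence. Retain a point whenever some policy that is correct on the retained points has such a blind disagreement there. There is no blind sequence, so only finitely many points are retained. Almost surely they form a certificate, since otherwise another point would be retained. Hence, for some $k_0$, a sample of length $k_0$ is a certificate with probability at least $\frac34$.

It suffices to treat a large known horizon $T$, because restarting with horizons $2^{2^j}$ preserves $O(\log T)$. Put $\ell=\lceil\log T\rceil$.

1. Use Lemma A.3 with $m=N=\lceil\sqrt\ell\rceil$ to obtain a policy $h$. Play $h$ whenever the following steps need only contexts.
2. Draw $\ell^3$ contexts $z$. For dyadic $\eta\in[1/\ell,1]$, define
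$$A_\eta(x)=\{\pi(x):\pi\in\Pi\text{ differs from }h\text{ on at most }2\eta\ell^3\text{ positions of }z\}.$$
Choose the largest $\eta$ for which $h$ is safe for $A_\eta$ on $\ell^3$ fresh contexts. If there is none, go to step 4.
3. Let $V$ be the union of $2\ell$ independent covers from Lemma A.2 with $n=\ell^3$. Keep the policies that differ from $h$ on at least an $\eta/2$ fraction of $\ell^3$ fresh contexts. Collect up to $\ell^2$ uniform probes. *Accept* and stop once, after $j$ probes, the estimated value of $h$ exceeds that of every kept policy by $3C_0\sqrt{\ell/j}$.
4. Set $A=A_\eta$ after acceptance, and $A\equiv\mathcal A$ otherwise. Apply Lemma A.3 with $m=\ell$ and $N=4\ell$, playing $h$ where it is safe and uniformly elsewhere. Commit to the output.

Since $\log|V|\le\ell$, we can choose $C_0\ge1$ so that all value estimates in step 3 are accurate to $C_0\sqrt{\ell/j}$ with probability at least $1-1/T$. Each assertion below holds with probability $1-O(1/T)$, by this estimate or a Chernoff bound.

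*Correctness for any $h$.* The set $V$ contains a policy $\bar\pi$ with error at most $\ell^{-2}$. If $\mathrm{err}(h)>\eta$, then $\bar\pi$ is kept and prevents acceptance. If $\mathrm{err}(h)\le\eta$, the true labels differ from $h$ on at most $2\eta\ell^3$ positions of $z$, so $A_\eta$ is true. In both cases $A$ is true, and step 4 outputs $\pi^*$.

*Cost when $h=\pi^*$ almost everywhere.* Split $z$ into blocks of length $k_0$. At least half are certificates. For $\eta\le1/(6k_0)$, every policy defining $A_\eta$ is correct on one of them, so $h$ is safe almost everywhere. The selected $\eta$ is therefore at least $1/(12k_0)$.

Every kept policy has error at least $\eta/4$. By (3), its regret is at least a positive constant independent of $T$. Step 3 thus accepts after $O(\ell)$ probes. The test in step 2 leaves an unsafe set of mass at most $2\ell^{-2}$, so step 4 costs $O(1)$ in expectation. Step 1 costs $O(\ell)$.

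*Cost otherwise.* The policy $h$ is wrong with probability at most $e^{-\sqrt\ell/4}$, and the steps before commitment last $O(\ell^4)$ rounds. This adds $o(1)$. ∎

### A.6 Lower bounds

Use independent Bernoulli rewards. To encode a label from $\{a,b\}$ at a context, designate one action $o\in\{a,b\}$. Give it mean $\frac12\pm\delta$, with the sign chosen to make the label optimal. Give the other action mean $\frac12$, and give all remaining actions mean $0$. For $\delta\le\frac14$, the two laws of $o$ have KL divergence at most $9\delta^2$.

Suppose two instances differ only in this sign at a context of mass $w$, with $a$ optimal in instance $0$. Let $N_0$ be the expected number of observations of $o$ at that context under instance $0$. The KL chain rule and the Bretagnolle–Huber inequality, applied in each round, give
$$Reg_0(T)+Reg_1(T)\ge\tfrac12Tw\delta\,e^{-9\delta^2N_0}.\tag{8}$$

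**One node.** Start from a finitely supported instance with an atom $x_0$ of mass at least $\frac12$. Fix $p\le\frac14$, and move mass at most $p$ from $x_0$ to the contexts of a new node. We claim that for all large $T$, some pattern gives regret at least $cpT^\rho$. Here $c>0$ is absolute and $\rho>0$ is the exponent of the node's type.

- **Fork.** Take $\delta=T^{-1/(2+\beta)}$ and $w=p\delta^\beta$. Then $N_0\le Tw\le\delta^{-2}$, and (8) gives regret at least $cp/\delta$.
- **Weak fork.** Choose $o\notin\mathcal N(a)\cup\mathcal N(b)$. Take $\delta=T^{-1/(3+\beta)}$ and $w=p\delta^\beta$. Each observation of $o$ costs at least $\frac12$. If $N_0>\delta^{-2}$, this proves the claim. Otherwise (8) gives regret at least $cp/\delta^2$.
- **Blind star.** Choose $o\notin\mathcal N(a)$ and $\delta=\frac14$. Use $k=\lceil\sqrt T\rceil$ contexts of mass $p/k$. Under the all-$a$ pattern, each observation of $o$ costs at least $\frac14$. If every context has $N_0>1$, the regret is at least $k/4$. Otherwise, apply (8) at a context with $N_0\le1$ to obtain regret at least $cpT/k$.
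- **Cube.** Use $2T$ contexts of mass $p/(2T)$, with $\delta=\frac14$ and a uniformly random pattern. Each round shows a previously unseen one with probability at least $p/2$. The action there is wrong with probability at least $\frac12$. Some pattern therefore gives regret at least $pT/16$.

**One instance for infinitely many horizons.** Fix an algorithm, a tree with exponent $\rho>0$, and a rate $\phi$ with $\liminf\phi(T)/T^\rho=0$. Choose a child of the root. Start with a point mass at a root context $x_0$, whose assigned action has mean $\frac12$ and whose other actions have mean $0$. Set $T_0=1$.

At stage $j$, put $p_j=2^{-j-1}T_{j-1}^{-2}$. Choose a large $T_j>T_{j-1}$ with
$$cp_jT_j^\rho\ge j\phi(T_j)+1.$$
Descend to a node with enough contexts and apply the one-node construction with $p=p_j$. Continue through a child that extends the selected pattern. Unused contexts receive no mass. Contexts along a path are distinct, because each must admit both labels given the earlier ones.

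The resulting finite instances converge to one instance. Every finite path is realized by $\Pi$, and the remaining mass tends to zero, so Assumption 2.1 holds. For forks and $t<\frac14$,
$$\mu(\Delta\le t)\le\sum_{j:\delta_j\le t}p_j\delta_j^\beta\le t^\beta.$$
For stars and cubes, all gaps are at least $\frac14$. So Assumption 2.2 holds as well.

The mass moved after stage $j$ is at most $T_j^{-2}$. By coupling, this changes $Reg(T_j)$ by at most $1$. The limit instance thus has $Reg(T_j)\ge j\phi(T_j)$ for every $j$. This completes Theorem 3.1. ∎

**Logarithmic lower bounds.** Suppose an algorithm has $O(\log T)$ regret on every instance. For a blind pair, choose $o\notin\mathcal N(a)$, so that $Reg_0\ge\delta N_0$. With $w$ and $\delta$ fixed, (8) forces
$$Reg_0(T)\ge\frac{\log T}{10\delta}\qquad\text{for all large }T.\tag{9}$$
A point mass at a context with a blind disagreement proves the lower bound in part 3 of Theorem 3.2.

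Given a blind sequence, use its first point as $x_0$. At stage $j$, add its next point with gap $\delta_j=1/(4j)$ and mass $p_j\delta_j^\beta$. Both the sequence's label and its blind alternative are realizable together with all earlier labels. Choose $T_j>T_{j-1}$ so that (9) holds, and keep the sequence's label.

The same limiting argument gives an admissible instance with $Reg(T_j)\ge0.4j\log T_j-1$ for every $j$. This is a contradiction, and completes Theorem 3.2. ∎

### A.7 Minimax optimality

We prove Corollary 3.1. Suppose that, at some depth, a pattern family is realized on no tuple. Then the filter naming the first missing pattern is universally measurable and true for every instance.

Use these filters in place of the banks in Appendix A.4. For weak pairs, they give a true list without probes. All thresholds and constants then depend only on $\Pi$, the graph law, $\beta$ and $M$, which proves the upper bound.

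For the lower bound, apply the one-node construction of Appendix A.6 with $p=\frac14$, taking $x_0$ to be a context where all policies agree. These instances satisfy the margin assumption with $M=4^\beta$. ∎
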